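# A Short Counting Proof that the Smallest Consistent Graph Recovers a Two-Way Sensor Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Marinakis, Giguère and Dudek on recovering a sensor network from the order of its detections. Suppose that $N$ indistinguishable agents move randomly on a finite, connected, loop-free graph with two-way edges, producing infinitely many observations. For every $N' \ge N$, the true graph is almost surely the unique smallest loop-free graph that explains the observations with at most $N'$ agents. For every $N' < N$ this can fail. The proof is a single count and does not need the original assumption of unbounded transit times. With independent, unbounded transit times, it also covers disconnected graphs with an agent in each component. A four-vertex example shows that the theorem is false if one-way edges are allowed.

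**Key words:** sensor networks, topology inference, random walks, Occam's razor

## 1 Introduction

In this paper we ask why the smallest graph that explains a list of sensor detections should be the true one. The list records the order in which the sensors fired, but neither the times nor the agents responsible.

A small example shows the mechanism. Suppose that the list contains the run $ABABA$, that at most two agents are present, and that no agent is detected twice in succession by the same sensor. One agent must account for two of the three detections at $A$. Between them it was detected elsewhere, and $B$ is the only possibility. Every explanation therefore uses the edge from $A$ to $B$.

We turn this example into a proof by scoring $+1$ for $A$, $0$ for $B$ and $-1$ for every other sensor. In a loop-free graph without the edge from $A$ to $B$, no walk scores more than $1$. Real agents moving to and fro on that edge collect arbitrarily high scores. Hence no fixed number of agents can make up for the missing edge.

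## 2 Background

Marinakis, Giguère and Dudek [1, Theorem 1] stated the result, and theirs is the only argument for it that we know. It has three parts. They delete an edge $AB$ from the true graph and argue that a long run $ABAB\ldots$, made by one agent, exhausts the agents waiting at nearby vertices. They accommodate surplus agents by splicing trajectories. Finally, they give an example in which two agents are mistaken for one. The occurrence of the run is attributed to their assumptions without a probability estimate.

The idea that heavy traffic on one edge exhausts the available agents is theirs. So is the use of the pigeonhole principle on a window of observations [1, Lemma 3]. The simplification here comes from the score. It treats all competing graphs and all $N' \ge N$ at once, with no tracking of where agents wait, and our proof uses no splicing. The score also tolerates interruptions, so one agent need not move while the others stay silent. If the run $ABAB\ldots$ is granted, as in [1], then Lemma 1 and Section 4.3 below are the entire proof. Lemma 2 supplies the missing probability estimate by a standard repeated-trials argument (compare [2, Section 10.11]).

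Related questions have been studied with other data. Aslam and Rivest [3] sought the smallest graph consistent with the edge colours seen along one walk. Batu, Guha and Kannan [4] inferred Markov chains from interleaved output, and Seroussi, Szpankowski and Weinberger [5] separated interleaved processes on disjoint alphabets. We use no result from any of these works.

## 3 Problem Definition

The sensors form a finite set $V$ of size $n \ge 2$. All graphs are directed graphs on $V$, and the size of a graph is its number of edges. We write $AB$ for the edge from $A$ to $B$. An undirected edge is treated as a pair of opposite edges.

Each of $N$ agents walks on the true graph $G_c$ and is observed at every vertex it visits. The sequence $O$ lists these vertices in order of observation. A *window* is a finite stretch of consecutive terms of $O$.

Given an assumed number of agents $N' \ge 1$, a graph $H$ is *consistent* if $O$ can be partitioned into at most $N'$ subsequences, each of which is a walk in $H$. For infinite $O$, requiring exactly $N'$ nonempty walks changes nothing, since initial terms of an infinite walk can be detached as one-vertex walks.

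## 4 Correctness of the Smallest Graph

### 4.1 Assumptions

We assume the following:

1. The sequence $O$ is infinite.
2. Motion is random. On being observed at $v$, an agent picks its next vertex among the out-neighbours of $v$. Conditional on the whole history so far, each is picked with probability at least a fixed $p>0$.
3. Neither $G_c$ nor any competing graph has loops.
4. The edges of $G_c$ are two-way: if $AB$ is an edge, so is $BA$.
5. The graph $G_c$ is connected.

Assumptions 1–3 are precise forms of assumptions in [1]. Loops must be barred from competitors too, since the graph consisting of $n$ loops explains every sequence when $N' \ge n$.

Assumption 4 is not listed in [1], which poses the problem for directed graphs. It is used there, however, when an agent goes back and forth on an arbitrary edge, and Section 5.2 shows that the theorem is false without it. Competing graphs may have one-way edges.

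Assumption 5 lets us dispense with the unbounded transit times of [1]. Section 5.1 restores that hypothesis and removes connectivity.

### 4.2 Proof that Every True Edge is Needed

Fix an edge $AB$ of $G_c$. The *score* of a finite sequence of vertices is the number of its terms equal to $A$, minus the number of its terms outside $\{A,B\}$.

**Lemma 1** *If a loop-free graph $H$ is consistent and lacks the edge $AB$, then every window has score at most $N'$.*

*Proof.* In a finite walk in $H$, each $A$ other than the last term is followed immediately by a vertex outside $\{A,B\}$. The walk therefore has score at most $1$. A window is partitioned into at most $N'$ such walks, and their scores add. ∎

**Lemma 2** *Under Assumptions 1–5, there are almost surely windows of arbitrarily high score.*

*Proof.* Put $f(A)=B$ and $f(B)=A$. For every other vertex $v$, let $f(v)$ be a neighbour one step closer to $\{A,B\}$. A sequence $v, f(v), f(f(v)),\ldots$ with $\ell$ terms has at most $n-2$ terms outside $\{A,B\}$, after which it alternates between $A$ and $B$. Its score is thus at least

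$$\frac{\ell-n}{2}-n \;\ge\; \frac{\ell}{2}-2n. \tag{1}$$

Cut $O$ into blocks of length $L$. Call a block *steered* if the pick following each of its observations $v$ is $f(v)$. Whatever happened earlier, a block is steered with probability at least $p^L$. The probability that none of the first $k$ blocks is steered is at most $(1-p^L)^k$, so almost surely some block is.

In a steered block, (1) applies to the observations of each of the $N$ agents. The block therefore has score at least $L/2-2nN$. Now take $L=1,2,3,\ldots$ ∎

### 4.3 Effect of the Assumed Number of Agents

Applying the two lemmas to each of the finitely many edges of $G_c$, we find that almost surely every consistent loop-free graph contains $G_c$. It remains to ask whether $G_c$ is itself consistent.

If $N' \ge N$, the true trajectories show that it is.

If $N'<N$, start the agents at pairwise non-adjacent vertices, with these visits as the first $N$ observations. For example, they may start at distinct leaves of a star, or all at one vertex of any loop-free graph. In any partition of $O$ into at most $N'$ subsequences, some subsequence begins with two of these observations. It is not a walk in $G_c$, so $G_c$ is not consistent.

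We have proved the following.

**Theorem 1** *Suppose that Assumptions 1–5 hold. If $N' \ge N$, then almost surely $G_c$ is consistent and is contained in every consistent loop-free graph. In particular, it is the unique smallest such graph. If $N'<N$, there is no such guarantee: for every $G_c$, the agents can be started so that $G_c$ is not consistent.*

## 5 The Role of the Assumptions

### 5.1 Disconnected Graphs

Connectivity was used only to steer all the agents towards $AB$. When transit times are unbounded, as in [1], we can steer one agent and delay the rest. Every edge must of course be reachable by some agent.

**Proposition 1** *Theorem 1 remains true if Assumption 5 is replaced by the following. Every component of $G_c$ that has an edge contains an agent. Each transit time is drawn at departure, independently of the past given the agent and the edge, from a law on $(0,\infty)$ that has unbounded support and depends only on that agent and edge.*

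*Proof.* Only Lemma 2 needs attention. Choose an agent in the component of $AB$, and define $f$ on that component. Choose $T$ so that each of the finitely many laws gives positive probability to $(0,T]$, and fix $L$.

Begin a trial at an observation of the chosen agent. The trial succeeds if this agent's next $L$ trips follow $f$ and last at most $T$ each, while the next trip begun by each other agent lasts longer than $LT$. Each of these $L+N-1$ requirements has conditional probability bounded below by a positive constant when the trip is drawn. Begin each new trial after all the draws of the previous one. Then almost surely some trial succeeds.

In a successful trial, the window spanned by the chosen agent's $L+1$ observations contains at most one observation of each other agent. By (1), its score is at least $L/2-2n-N$, which grows without bound with $L$. ∎

### 5.2 One-Way Edges

Assumption 4 cannot be dropped, even for strongly connected graphs. Let $G_c$ have the five edges

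$$AB,\quad BC,\quad CD,\quad DA,\quad BA,$$

and take $N=1$ and $N'=2$. In any walk in $G_c$, the terms in $\{A,B\}$ alternate between $A$ and $B$, and the terms in $\{C,D\}$ alternate between $C$ and $D$. Give these two subsequences to the two assumed agents. The graph with the four edges $AB$, $BA$, $CD$, $DC$ is then consistent, whatever the route and the transit times. It is smaller than $G_c$.

## 6 Conclusion

We have derived the theorem of [1], for loop-free networks with two-way edges, from one count. A missing edge bounds the score of every window by the assumed number of agents, while random motion makes the score unbounded. On connected networks, unbounded transit times are unnecessary. For general directed networks the statement is false, and it would be interesting to determine which of them the smallest consistent graph still recovers.

## References

1. Marinakis, D., Giguère, P., Dudek, G.: Learning network topology from simple sensor data. In: Canadian Conference on Artificial Intelligence (2007)
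2. Williams, D.: *Probability with Martingales*. Cambridge University Press (1991)
3. Aslam, J.A., Rivest, R.L.: Inferring graphs from walks. In: Computational Learning Theory (COLT) (1990)
4. Batu, T., Guha, S., Kannan, S.: Inferring mixtures of Markov chains. In: Learning Theory (COLT), Lecture Notes in Computer Science 3120, Springer (2004)
5. Seroussi, G., Szpankowski, W., Weinberger, M.J.: Deinterleaving finite memory processes via penalized maximum likelihood. *IEEE Transactions on Information Theory* **58** (2012)
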